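# On Hedging Prices and an Undecidable Farkas Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** S. A. Clark asserted that, if all positive linear functionals are continuous, a market without approximate arbitrage has a positive pricing functional as soon as no claim has upper hedging price $-\infty$. C. Zălinescu refuted this with a specially constructed cone. We ask whether the assertion holds for the usual cone of the product space $\mathbb R^T$, $T$ infinite. We show that it is equivalent to a Farkas lemma without closedness conditions, to a duality theorem in which the gap is closed along a single ray, and to the sufficiency of sequences in asymptotic duality. These statements concern finitely supported primal variables and Clark's topological dual. They are true for $|T|\le\aleph_1$ and false for $|T|>2^{\aleph_0}$. For $T=[0,1]$ they can be neither proved nor refuted in ZFC, provided ZFC is consistent. Undecidability occurs already for one explicit circulation problem on a Borel network.

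*Key words:* infinite linear programming; Farkas lemma; duality gap; hedging prices; independence

*MSC2020 subject classification:* Primary: 90C05, 90C46; secondary: 03E35, 90C34

---

**1. Introduction.** By the Farkas lemma, a finite system $Ay=b$, $y\ge0$ has no solution exactly when the dual program with right-hand side $0$ is unbounded. With infinitely many variables one usually either adds a closedness condition or passes to a statement about nets; see Duffin [6] and, for recent work on such lemmas, Dinh et al. [5], Khanh et al. [10], and Pouchol et al. [15].

A lemma of Clark [3, Lemma 5] on hedging prices suggests another way out: test the dual program against *every* right-hand side. Zălinescu [17, §3] disproved that lemma, using a cone built from a sublinear functional with no linear minorant. He also showed that it holds for cones with nonempty intrinsic core. This leaves open the case of the most familiar cone of infinite linear programming, $\mathbb R^T_+$, whose intrinsic core is empty.

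In this note we show that for this cone the answer depends on the axioms of set theory. In §2 we prove that Clark's assertion is equivalent to five statements on duality and solvability. In §3 we prove them for $|T|\le\aleph_1$, refute them for $|T|>\mathfrak c:=2^{\aleph_0}$, and show that they are undecidable for $|T|=\aleph_2$. The main result, in §4, is that they are undecidable for $T=[0,1]$, and that the Farkas lemma in question is undecidable even for one explicit program with Borel data. Throughout, *undecidable* means neither provable nor refutable in ZFC, assuming that ZFC is consistent.

Let $T$ be an infinite set, let $X:=\mathbb R^T$ carry the product topology, and let $K:=\mathbb R^T_+$. The topological dual of $X$ is the space $Y:=\mathbb R^{(T)}$ of finitely supported families, with unit vectors $\delta_t$. Let $W$ be any real linear space and $Z:=W'$ its algebraic dual. For a linear operator $A\colon Y\to W$ put $a_t:=A\delta_t$, so that $A^*z=(\langle z,a_t\rangle)_{t\in T}$. Given $b\in W$ and $c\in X$, the *primal problem* is

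$$\sup\ \langle c,y\rangle\quad\text{s.t.}\quad Ay=b,\ y\ge0,\tag{1}$$

and the *dual problem* is

$$\inf\ \langle z,b\rangle\quad\text{s.t.}\quad \langle z,a_t\rangle\ge c_t\quad(t\in T).\tag{2}$$

Their values are denoted by $\alpha(c)$ and $\beta(c)$, with $\sup\varnothing=-\infty$ and $\inf\varnothing=+\infty$. Always $\alpha(c)\le\beta(c)$.

Every linear functional on $\operatorname{Im}A$ extends to $W$, so

$$\operatorname{Im}A^*=(\ker A)^\perp.\tag{3}$$

In particular, this subspace is closed. If $Z_0\subset Z$ is any subspace separating the points of $W$, then $(\ker A)^\perp$ is also the closure of $A^*(Z_0)$. Hence, for $b\in\operatorname{Im}A$, problem (2) is the *topological dual* of Clark [4], whichever dual pair $(Z_0,W)$ one starts from.

To see why it helps to vary $c$, take $T=\mathbb N:=\{0,1,\dots\}$, $W=\mathbb R^2$, $a_t=(t,1)$, and $b=(1,0)$. Problem (1) is infeasible, yet $\beta(0)=0$. For $c_t=-t^2$, however, the points $(-2n,n^2)$ are feasible for (2), and so $\beta(c)=-\infty$.

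We take the financial notions in the form recorded in Zălinescu [17, §3], for the cone $K\setminus\{0\}$. A *market* is a closed linear subspace $L\subset X$ with $L\cap K\ne\{0\}$, together with a continuous linear functional $\pi$ on $L$ that is strictly positive on $(L\cap K)\setminus\{0\}$. The last requirement is the axiom NAA (no approximate arbitrage). The upper hedging price and the set of pricing functionals are

$$\pi_u(x):=\inf\{\pi(x')\mid x'\in L,\ x'\ge x\},\qquad \mathcal P:=\{y\in Y\mid y\ge0,\ \langle x,y\rangle=\pi(x)\ \forall x\in L\}.$$

Clark's lemma supposes that every positive linear functional on $X$ is continuous. By Mackey [14], this is so for $\mathbb R^T$ unless the power set of $T$ carries a nonzero countably additive $\{0,1\}$-valued measure vanishing on points. By Ulam [16], there is no such measure when $|T|\le2^{\mathfrak c}$. Thus Clark's hypothesis is satisfied for $T=[0,1]$.

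**2. Equivalent forms of Clark's assertion.** Consider the following conditions on $T$. In Conditions F.2–F.6, the data $W,A,b,c$ are arbitrary.

**Condition F.1.** If a market satisfies $\pi_u(x)>-\infty$ for every $x\in X$, then $\mathcal P\neq\varnothing$.

**Condition F.2.** Problem (1) is feasible if and only if $\beta(c)>-\infty$ for every $c\in X$.

**Condition F.3.** If at least one of (1) and (2) is feasible, then there exists $e\in K$ such that $\alpha(c)=\lim_{\varepsilon\downarrow0}\beta(c-\varepsilon e)$.

**Condition F.4.** If $\alpha(c)$ is finite, then there is a sequence $(z_n)\subset Z$ with $\limsup\langle z_n,b\rangle\le\alpha(c)$ and $\liminf\langle z_n,a_t\rangle\ge c_t$ for every $t$.

**Condition F.5.** If every finite subsystem of $\langle z,a_t\rangle\ge c_t$ $(t\in T)$ is solvable, then there is a sequence $(z_n)\subset Z$ such that each inequality is satisfied by $z_n$ for all large $n$.

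**Condition F.6.** If $0\notin\operatorname{conv}\{a_t\mid t\in T\}$, then there is a sequence $(z_n)\subset Z$ such that, for each $t$, $\langle z_n,a_t\rangle>0$ for all large $n$.

Condition F.1 is the nontrivial implication in Clark's lemma. Condition F.4 says that the nets in Zălinescu [17, Proposition 2.1] can be taken to be sequences; to pass to that formulation, put $x_n:=A^*z_n$ and $x_n':=(x_n-c)^+$. Condition F.6 is a sequential form of Gordan's theorem.

All six conditions depend only on $|T|$. By repeating vectors, Conditions F.5 and F.6 also apply to families of smaller cardinality.

**Proposition 2.1.** *For every infinite set $T$, Conditions* F.1–F.6 *are equivalent.*

**Proof.** F.6 ⇒ F.5. In $W\times\mathbb R$ put $u_t:=(a_t,-c_t)$ and $w:=(0,1)$. Let $C$ be the convex cone generated by these vectors, and let $M:=C\cap(-C)$. If $z$ solves a finite subsystem, then $(z,1)$ is nonnegative at the corresponding $u_t$ and equals $1$ at $w$. Hence $-w\notin C$, and so $w\notin M$.

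If a positive combination of elements of $C$ lies in $M$, then each of these elements does. Therefore Condition F.6 applies, in $(W\times\mathbb R)/M$, to the images of $w$ and of those $u_t$ that are not in $M$. It gives functionals $(z_n,\tau_n)$ vanishing on $M$ such that $\tau_n>0$ for large $n$ and, for each $t$, $\langle z_n,a_t\rangle\ge\tau_nc_t$ for large $n$. A tail of $(z_n/\tau_n)$ is the required sequence.

F.5 ⇒ F.3 and F.4. For any $e\in K$, the value $\beta(c-\varepsilon e)$ increases as $\varepsilon\downarrow0$, and it is at least $\langle c,y\rangle-\varepsilon\langle e,y\rangle$ for every feasible $y$. So its limit exists and is at least $\alpha(c)$, and we may assume that $\alpha(c)<\infty$. Consider the system

$$\langle z,a_t\rangle\ge c_t\quad(t\in T),\qquad \langle z,b\rangle\le r\quad(r\in\mathbb Q,\ r>\alpha(c)).\tag{4}$$

To solve a finite subsystem, restrict (1) and (2) to a finite set $F\subset T$. If (1) is feasible, enlarge $F$ so that the restricted primal is feasible. Its value is at most $\alpha(c)$, and finite linear programming duality gives a restricted dual solution with $\langle z,b\rangle\le\alpha(c)$. If (1) is infeasible, then the restricted primal is infeasible and the restricted dual is feasible, hence unbounded below.

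Condition F.5 therefore gives a sequence $(z_n)$ that eventually satisfies each inequality in (4). This proves Condition F.4. Moreover,

$$e_t:=\sup_n\ n\,(c_t-\langle z_n,a_t\rangle)^+\tag{5}$$

is finite for every $t$. For $n\ge1/\varepsilon$ we have $A^*z_n\ge c-\varepsilon e$. Hence $\beta(c-\varepsilon e)\le\alpha(c)$ for every $\varepsilon>0$, which proves Condition F.3.

F.4 ⇒ F.6. Take $b=0$ and $c_t=1$ for all $t$. The only feasible point of (1) is $0$, so $\alpha(c)=0$ and Condition F.4 applies.

F.3 ⇒ F.2. If (1) is feasible, then $\beta(c)\ge\alpha(c)>-\infty$ for every $c$. Otherwise, apply Condition F.3 with $c=0$, for which (2) is feasible. We get $e$ with $\sup_{\varepsilon>0}\beta(-\varepsilon e)=-\infty$.

F.2 ⇒ F.1. Extend $\pi$ to some $\bar y\in Y$. Let $A\colon Y\to Y/L^\perp$ be the quotient map and let $b:=A\bar y$. By (3), $\operatorname{Im}A^*=L$. Hence $\beta=\pi_u$, and $\mathcal P$ is the feasible set of (1).

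F.1 ⇒ F.6. We may assume that the vectors $a_t$ span $W$. Form $W_1$ by adjoining to $W$ new independent vectors $d_0,d_1,\dots$, and let $(v_i)_{i\in I}$, with $|I|=|T|$, list the vectors

$$d_0,\qquad a_t-d_0,\qquad d_1-ja_t,\qquad d_{k+1}-jd_k\qquad(t\in T;\ j,k\in\mathbb N^*),$$

where $\mathbb N^*:=\mathbb N\setminus\{0\}$.

The only $z\in W_1'$ that is nonnegative at every $v_i$ is $0$. Indeed, letting $j\to\infty$ gives $0\le\langle z,d_0\rangle\le\langle z,a_t\rangle\le0$. Then $\langle z,d_1\rangle\ge0$, and the last group of vectors gives $\langle z,d_k\rangle=0$ for all $k\ge1$ by induction.

On the other hand, for any finitely many $v_i$ there is a $z$ that is nonnegative at all of them and has $\langle z,d_0\rangle=1$. To find it, use Gordan's theorem to get $\langle z,a_t\rangle\ge1$ for the finitely many $t$ involved, and then choose $\langle z,d_1\rangle,\langle z,d_2\rangle,\dots$ successively large enough.

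We define a market on the set $I\times\mathbb N^*$, which has cardinality $|T|$. Let $L$ consist of the functions

$$x(i,j)=\tau+j\langle z,v_i\rangle\qquad(\tau\in\mathbb R,\ z\in W_1').$$

This subspace is closed by (3). With $v_{i_0}=d_0$, put

$$\pi(x):=3x(i_0,1)-2x(i_0,2)=\tau-\langle z,d_0\rangle.$$

If $x\ge0$, then $z$ is nonnegative at every $v_i$, so $z=0$. Thus $L\cap K$ consists of the nonnegative constants, and $(L,\pi)$ is a market. Given $y\ge0$ with finite support, the preceding paragraph (with $\tau=0$) provides $x\in L$ that is nonnegative on this support and has $\pi(x)=-1$. Hence $\mathcal P=\varnothing$.

By Condition F.1, there are a function $\bar x$ and pairs $(\tau_n,z_n)$ with $\tau_n+j\langle z_n,v_i\rangle\ge\bar x(i,j)$ for all $i,j$ and $\tau_n-\langle z_n,d_0\rangle\to-\infty$. Taking $v_i=a_t-d_0$ and $j=1$, we obtain

$$\langle z_n,a_t\rangle\ge\bar x(i,1)+\langle z_n,d_0\rangle-\tau_n\to\infty.\qquad ☐$$

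**3. The role of the cardinality of $T$.** For countable $T$ the space $X$ is metrizable, so Condition F.4 follows from asymptotic duality. For $\dim W<\infty$ and arbitrary $T$, the conclusion of Condition F.5 follows from the work of Jeroslow and Kortanek [9] and Blair [2], who solve finitely consistent systems by adjoining an infinitely large element to $\mathbb R$.

The next result covers both cases. Its proof is a linear version of the argument by which Hausdorff [8] embedded ordered sets of cardinality $\aleph_1$ into sequences ordered by eventual dominance; compare Alling [1] for ordered groups.

**Proposition 3.1.** *Let $\dim W\le\aleph_1$ and let $U\subset W$ satisfy $0\notin\operatorname{conv}U$. Then there is a sequence $(z_n)\subset W'$ such that, for each $u\in U$, $\langle z_n,u\rangle>0$ for all large $n$.*

**Proof.** By (A1) of the appendix, $W$ is a totally ordered linear space for an order in which all elements of $U$ are strictly positive. Let $(h_\xi)_{\xi<\lambda}$, $\lambda\le\omega_1$, be a basis, and put $W_\xi:=\operatorname{span}\{h_\eta\mid\eta<\xi\}$. We define the numbers $\langle z_n,h_\xi\rangle$ by recursion on $\xi$, so that $(z_n)$ is eventually positive at each strictly positive element of $W_\xi$. This property passes to limit ordinals.

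Suppose it holds for $W_\xi$. This space has countable dimension. By (A1), the set $\{v\in W_\xi\mid v<h_\xi\}$ has a cofinal sequence $(l_i)$, and $\{v\in W_\xi\mid v>h_\xi\}$ has a coinitial sequence $(r_i)$. If either set is empty, omit the corresponding bound below. Since $l_i<r_j$ for all $i,j$, there are integers $n_0<n_1<\cdots$ with

$$\max_{i\le k}\langle z_n,l_i\rangle<\min_{i\le k}\langle z_n,r_i\rangle\qquad(n\ge n_k).$$

For $n_k\le n<n_{k+1}$, choose $\langle z_n,h_\xi\rangle$ strictly between these two numbers. For $n<n_0$, choose it arbitrarily.

If $v\in W_\xi$ and $v<h_\xi$, then $v\le l_i$ for some $i$, so $\langle z_n,v\rangle\le\langle z_n,l_i\rangle<\langle z_n,h_\xi\rangle$ for large $n$. The case $v>h_\xi$ is symmetric. Every positive element of $W_{\xi+1}\setminus W_\xi$ is a positive multiple of $h_\xi-v$ or of $v-h_\xi$ with $v\in W_\xi$, so the property holds for $W_{\xi+1}$. ☐

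**Corollary 3.1.** *Conditions* F.1–F.6 *hold if $|T|\le\aleph_1$. For arbitrary $T$, the assertions in Conditions* F.2–F.6 *hold for all data with $\dim\operatorname{Im}A\le\aleph_1$.*

**Proof.** Replace $W$ by $\operatorname{Im}A+\mathbb Rb$. The proof of Proposition 2.1 derives Conditions F.2–F.5 for given data from Condition F.6 in a quotient of $W\times\mathbb R$, where Proposition 3.1 applies. This proves the second assertion, and the first then follows from Proposition 2.1. ☐

Passing to the topological dual does not in general remove the duality gap (Zălinescu [17, §2]). It is nevertheless essential in Corollary 3.1.

**Example 3.1.** Let $T:=\omega_1\cup\{o\}$ and $W:=\mathbb R^{(\omega_1)}\times\mathbb R$, paired in the usual way with $Z_0:=W$. Put $a_t:=(\delta_t,1)$ for $t<\omega_1$, $a_o:=(0,-1)$, and $b:=(0,1)\in\operatorname{Im}A$. Problem (1) is infeasible. Given $c$, there is an integer $k$ with $c_t\ge-k$ for infinitely many $t<\omega_1$. Every dual feasible $(z,\tau)\in Z_0$ then has $\tau\ge-k$. So the algebraic dual over $Z_0$ is never unbounded.

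**Proposition 3.2.** (i) *Conditions* F.1–F.6 *fail if $|T|>\mathfrak c$.* (ii) *Under Martin's axiom they hold if $|T|<\mathfrak c$.*

**Proof.** (i) Order $T$ linearly and consider the vectors $\delta_t-\delta_s\in\mathbb R^{(T)}$ for $s<t$. Their convex hull does not contain $0$, as one sees by looking at the largest index involved. Condition F.6 would give functions $z_n\colon T\to\mathbb R$ such that

$$s<t\ \Longrightarrow\ z_n(s)<z_n(t)\ \text{ for all large }n.\tag{6}$$

Then $t\mapsto(z_n(t))_n$ would be an injection of $T$ into $\mathbb R^{\mathbb N}$.

(ii) See (A3) of the appendix. ☐

Both the continuum hypothesis (CH) and Martin's axiom with $\mathfrak c>\aleph_2$ are consistent relative to ZFC; see Kunen [12]. So the conditions are undecidable for $|T|=\aleph_2$, and the bound $\aleph_1$ in Corollary 3.1 cannot be raised in ZFC.

**4. An undecidable problem with Borel data.** Kunen [11] showed that, after adding $\aleph_2$ Cohen reals to a model of CH, there is no chain of type $\omega_2$ under eventual dominance. By (6), our conditions fail for $|T|=\mathfrak c$ in that model. The offending program comes from a well-ordering, however, and one might hope that programs with Borel data behave better. We show that they do not.

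Let $V:=\mathbb Q^{\mathbb N\times\mathbb N}$, a Polish space when $\mathbb Q$ is given the discrete topology. For $u,v\in V$ write

$$u\lhd v\quad:\Longleftrightarrow\quad\exists m_0\ \forall m\ge m_0\ \exists n_0\ \forall n\ge n_0:\ u(m,n)<v(m,n).$$

This is a strict partial order. We regard it as a network with vertex set $V$ and arc set $T_0:=\{(u,v)\mid u\lhd v\}$. The set $T_0$ is Borel and has cardinality $\mathfrak c$. In $W:=\mathbb R^{(V)}\times\mathbb R$ put

$$a_{(u,v)}:=(\delta_v-\delta_u,\,1),\qquad b:=(0,1).$$

A feasible point of (1) is a finitely supported nonnegative circulation of total mass $1$. There is none, because the network has no directed cycle. The dual problem is

$$\inf\ \tau\quad\text{s.t.}\quad \tau+z(v)-z(u)\ge c(u,v)\quad(u\lhd v),\qquad z\in\mathbb R^V,\ \tau\in\mathbb R.\tag{7}$$

Condition F.2 predicts that (7) is unbounded for some $c$. This is equivalent to the following condition.

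**Condition N.** There are functions $z_n\colon V\to\mathbb R$ such that $z_n(v)-z_n(u)\to\infty$ whenever $u\lhd v$.

Indeed, feasible points $(z_n,\tau_n)$ with $\tau_n\to-\infty$ provide such functions. Conversely, given such functions, the points $(nz_n,-n)$ are feasible for $c(u,v):=\inf_n n\,(z_n(v)-z_n(u)-1)$, which is finite.

**Proposition 4.1.** *Condition* N *follows from* CH. *On the other hand, every model of* ZFC + CH *has a ccc forcing extension in which Condition* N *fails. Hence the existence of a $c\in\mathbb R^{T_0}$ for which* (7) *has value $-\infty$ is undecidable.*

We use the basic theory of forcing, as in Kunen [12]; $q\le p$ means that $q$ is stronger. Embedding an ordered set into sequences by finite approximations is a standard device (Laver [13], Farah [7]), and the comparison of isomorphic names goes back to Kunen [11]. The additional ingredient here is a sign at each node of a tree and for each index $m$. The sign may reverse the order at that node for finitely many $m$. The relation $\lhd$ ignores these reversals, but they provide enough symmetry to exclude a single sequence $(z_n)$.

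**Proof.** Under CH we have $|T_0|=\aleph_1$, so Corollary 3.1 gives Condition N. For the second assertion, assume CH in the ground model.

*Step 1: the forcing.* Let $B$ be the ground-model set $\{0,1\}^{\omega_1}$ with its lexicographic order $<$. A *node* is a $0$–$1$ sequence of countable ordinal length. For distinct $x,y\in B$, let $x\wedge y$ be the node that is their longest common initial segment. We identify $k\in\mathbb N$ with $\{0,\dots,k-1\}$.

The elements of $\mathbb P$ are the tuples $p=(F_p,E_p,k_p,\sigma_p,s_p)$, where $F_p\subset B$ is finite, $E_p$ is a finite set of nodes containing $x\wedge y$ for all distinct $x,y\in F_p$, $k_p\in\mathbb N$, and

$$\sigma_p\colon E_p\times k_p\to\{-1,1\},\qquad s_p\colon F_p\times k_p\times k_p\to\mathbb Q.$$

For $m<k_p$ define $<_{p,m}$ on $F_p$ as follows. On the pair $\{x,y\}$ it agrees with $<$ if $\sigma_p(x\wedge y,m)=1$, and it is the reverse otherwise. This is a linear order, being the lexicographic order after the two successors of each node with sign $-1$ have been interchanged.

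Put $q\le p$ if each of the five components of $q$ extends that of $p$, and

(a) $\sigma_q(\nu,m)=1$ whenever $\nu\in E_p$ and $k_p\le m<k_q$;

(b) $s_q(\cdot,m,n)$ is strictly increasing on $(F_p,<_{p,m})$ whenever $m<k_p\le n<k_q$.

This relation is transitive. When $k_q=k_p$, requirements (a) and (b) are vacuous. So we can add any $x$ to $F_p$, together with the necessary nodes, using arbitrary new values. For the same reason, two elements with the same $k$ are compatible if their functions $\sigma$ and $s$ agree on their common domains. By (A2), $\mathbb P$ is ccc. We can also increase $k_p$ at will, since each $<_{p,m}$ is a linear order.

A generic filter $G$ thus defines $g_x\in V$ for each $x\in B$, by $g_x(m,n):=s_p(x,m,n)$ with $p\in G$. We claim that

$$x<y\ \Longrightarrow\ g_x\lhd g_y.\tag{8}$$

Take $p\in G$ with $x,y\in F_p$. For $m\ge k_p$, take $q\in G$ with $q\le p$ and $k_q>m$. By (a), $x<_{q,m}y$. By (b), $g_x(m,n)<g_y(m,n)$ for all $n\ge k_q$. This proves (8).

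*Step 2: restrictions.* For $S\subset B$, let $p|S$ be obtained from $p$ by replacing $F_p$ with $F_p\cap S$ and restricting $s_p$; the components $E_p,k_p,\sigma_p$ are kept. If $p\le d$ and $F_d\subset S$, then clearly $p|S\le d$. We also have

$$r\le p|S,\ \ F_r\subset S\quad\Longrightarrow\quad r\text{ and }p\text{ are compatible}.\tag{9}$$

To build a common extension $q$, put $F_q:=F_p\cup F_r$ and $k_q:=k_r$. Enlarge $E_r$ by the necessary nodes and extend $\sigma_r$ arbitrarily. The functions $s_p$ and $s_r$ agree on their common domain, and we let $s_q$ extend both. For $m<k_p\le n<k_r$, the function $s_r(\cdot,m,n)$ is strictly increasing for $<_{p,m}$ on $F_p\cap S=F_p\cap F_r$. Extend it to a strictly increasing rational function on $(F_p,<_{p,m})$. Let all remaining values of $s_q$ be $0$. Then $q\le p$ and $q\le r$.

*Step 3: two isomorphic names.* Suppose Condition N holds in some generic extension. By (8), the integer sequences $f_x(n):=\lfloor z_n(g_x)\rfloor$ satisfy

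$$x<y\ \Longrightarrow\ f_x(n)<f_y(n)\ \text{ for all large }n.\tag{10}$$

So there are $p_0\in\mathbb P$ and a name $\dot f$ such that $p_0$ forces $\dot f$ to be a map $B\to\mathbb Z^{\mathbb N}$ satisfying (10). From now on we work in the ground model.

For each $x\in B$ and $n\in\mathbb N$, choose a maximal antichain below $p_0$ whose elements decide $\dot f_x(n)$. Let $D_x$ be the set of triples $(d,n,j)$ such that $d$ belongs to the $n$th antichain and forces $\dot f_x(n)=j$. Let $S_x$ be the union of the sets $F_d$ occurring in $D_x$. Both $D_x$ and $S_x$ are countable.

Choose $\gamma_x<\omega_1$ such that all nodes occurring in $D_x$ have length less than $\gamma_x$, and distinct members of $S_x$ have distinct restrictions to $\gamma_x$. Let $D_x^*$ be obtained from $D_x$ by replacing each member of $S_x$ with its restriction to $\gamma_x$. By CH, there are at most $\aleph_1^{\aleph_0}=\aleph_1$ possible pairs $(\gamma_x,D_x^*)$. Since $|B|>\aleph_1$, we can fix $x<y$ with $\gamma_x=\gamma_y=:\gamma$ and $D_x^*=D_y^*$.

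Call a node *short* if its length is less than $\gamma$, and *long* otherwise. Put $S:=S_x\cup S_y$. Each restriction to $\gamma$ of a member of $S$ has exactly one extension in $S_x$ and exactly one in $S_y$. Let $\theta$ be the involution of $S$ that interchanges these two extensions. It fixes $S_x\cap S_y$ pointwise.

Let $v,w\in S$ be distinct. If $v\wedge w$ is short, then $\theta$ preserves the lexicographic order of $v$ and $w$. If it is long, then $w=\theta v$, so $\theta$ reverses that order. In both cases $\theta v\wedge\theta w=v\wedge w$.

For $q\in\mathbb P$ with $F_q\subset S$, define $\theta q\in\mathbb P$ as follows. Keep $E_q$ and $k_q$, replace $F_q$ by $\theta(F_q)$, put $s_{\theta q}(\theta v,m,n):=s_q(v,m,n)$, and change the sign of $\sigma_q$ at all long nodes. Then $\theta\theta q=q$, and

$$v<_{q,m}w\quad\Longleftrightarrow\quad\theta v<_{\theta q,m}\theta w.\tag{11}$$

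Thus $\theta$ preserves requirement (b), and it preserves (a) at short nodes. Consequently,

$$q\le d,\ \ F_q\subset S,\ \text{ all nodes of }E_d\text{ short}\quad\Longrightarrow\quad\theta q\le\theta d.\tag{12}$$

Since $D_x^*=D_y^*$, the map $(d,n,j)\mapsto(\theta d,n,j)$ interchanges $D_x$ and $D_y$. Also, $F_{p_0}\subset S_x\cap S_y$ and all nodes of $E_{p_0}$ are short, so $\theta p_0=p_0$.

*Step 4: the contradiction.* By (10), there are $p\le p_0$ and $n_0$ such that

$$p\text{ forces }\dot f_x(n)<\dot f_y(n)\text{ for all }n\ge n_0.\tag{13}$$

Put $p':=p|S$. Then $p'\le p_0$, and so $\theta p'\le p_0$ by (12). Using (10) again, we find $n\ge n_0$, triples $(d_1,n,i)\in D_x$ and $(d_2,n,j)\in D_y$ with $i<j$, and a common extension $q$ of $\theta p'$, $d_1$, and $d_2$. Replacing $q$ by $q|S$, we may assume that $F_q\subset S$.

Let $r$ be obtained from $\theta q$ by resetting $\sigma(\nu,m)$ to $1$ for all long $\nu\in E_p$ and all $m$ with $k_p\le m<k_q$. We check that $r\le p'$. Its components extend those of $p'$, because $q\le\theta p'$ and no sign with $m<k_p$ was reset. Requirement (a) holds at short nodes because $q\le\theta p'$, and at long nodes by construction. Requirement (b) follows from $q\le\theta p'$ and (11).

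By (12), $\theta q$ extends $\theta d_1$ and $\theta d_2$. These two relations do not involve signs at long nodes, so $r$ also extends $\theta d_1$ and $\theta d_2$. Therefore $r$ forces

$$\dot f_y(n)=i<j=\dot f_x(n).$$

But $r$ is compatible with $p$ by (9). This contradicts (13). ☐

**Corollary 4.1.** *For $T=[0,1]$, each of Conditions* F.1–F.6 *is undecidable. In particular, Lemma 5 of Clark* [3] *is undecidable for $\mathbb R^{[0,1]}$ with its usual cone.*

**Proof.** Under CH the conditions hold by Corollary 3.1. If Condition N fails, then Condition F.2 fails for $T_0$, which has the cardinality of $[0,1]$. Now apply Propositions 2.1 and 4.1. ☐

The same phenomenon occurs for a pair of feasible problems with a finite duality gap.

**Example 4.1.** Add to $T_0$ one loop $o$, with $a_o:=(0,1)$. Put $c_o:=0$, and let $c:=1$ on $T_0$. The only feasible point of (1) is $\delta_o$, so $\alpha(c)=0$.

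The point $(z,\tau)=(0,1)$ is dual feasible. No point with $\tau<1$ is, because the constant arrays $0$ and $1$ are joined by arbitrarily long directed paths. So $\beta(c)=1$. Now consider

$$\rho:=\inf_{e\in K}\ \lim_{\varepsilon\downarrow0}\beta(c-\varepsilon e)\in[0,1].$$

If Condition N holds, then the points $(z_n,0)$ eventually satisfy each dual constraint, and formula (5) gives $\rho=0$. Conversely, suppose $\rho<1$. Then there are $e\in K$, $\tau<1$, and functions $z_n$ $(n\ge1)$ with

$$z_n(v)-z_n(u)\ge1-\tau-e(u,v)/n\qquad(u\lhd v),$$

and the functions $nz_n$ satisfy Condition N. Thus $\rho=0$ under CH, while $\rho=1$ in the model of Proposition 4.1.

Condition N does not imply CH. Laver [13] proved that it is consistent with $\mathfrak c>\aleph_1$ that every linearly ordered set of cardinality $\mathfrak c$ embeds into $\mathbb N^{\mathbb N}$ under eventual strict dominance. If $v\mapsto f_v$ is such an embedding of a linear extension of $\lhd$, then $z_n(v):=nf_v(n)$ satisfies Condition N. We do not know whether Conditions F.1–F.6 for $T=[0,1]$ imply CH.

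**Appendix.** We collect two standard facts used above and prove Proposition 3.2(ii).

(A1) Let $0\notin\operatorname{conv}U$. By Zorn's lemma, there is a maximal set $P\supset U$ that does not contain $0$ and is closed under addition and under multiplication by positive scalars. By maximality, $v\in P$ or $-v\in P$ for every $v\ne0$. So $v<w:\Leftrightarrow w-v\in P$ makes $W$ a totally ordered linear space.

Every nonempty subset $D$ of a finite-dimensional subspace $E$ has a countable cofinal subset. We argue by induction on $\dim E$. If $E\ne\{0\}$, take a nonzero linear functional $\varphi$ on $E$ that is nonnegative on $P\cap E$. Then $\varphi(v)<\varphi(w)$ implies $v<w$. If $\varphi$ has no maximum on $D$, any maximizing sequence is cofinal. Otherwise the maximizers form a cofinal subset of $D$ lying in a translate of $\ker\varphi$, and the induction hypothesis applies. The statement extends to subspaces of countable dimension by taking countable unions, and to coinitial subsets by changing signs.

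(A2) An uncountable family of finite partial functions with values in a countable set has two members that agree on their common domain. Indeed, by the Δ-system lemma, uncountably many of the domains pairwise intersect in the same finite set, and there are only countably many possible restrictions to that set.

(A3) Assume Martin's axiom and $|T|<\mathfrak c$. We verify Condition F.6. We may assume that the vectors $a_t$ span $W$; let $H$ be a basis of $W$. Consider the tuples $p=(F,E,k,s)$, where $F\subset H$ and $E\subset T$ are finite, $a_t\in\operatorname{span}F$ for $t\in E$, $k\in\mathbb N$, and $s\colon F\times k\to\mathbb Q$. Put $q\le p$ if $q$ extends $p$ componentwise and, for $k_p\le n<k_q$, the functional on $\operatorname{span}F_q$ defined by $s_q(\cdot,n)$ is positive at $a_t$ for all $t\in E_p$.

Two tuples with the same $k$ are compatible if their functions $s$ agree on their common domain. So this order is ccc by (A2). For each $t$, the tuples with $t\in E$ form a dense set. For each $n$, the tuples with $k>n$ form a dense set, by Gordan's theorem and the density of $\mathbb Q^F$ in $\mathbb R^F$.

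Martin's axiom gives a filter meeting all these sets. Define $\langle z_n,h\rangle:=s_p(h,n)$ for $p$ in the filter, and let it be $0$ where this is undefined. If $p$ is in the filter and $t\in E_p$, then $\langle z_n,a_t\rangle>0$ for all $n\ge k_p$.
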